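# Dynamic Programming without Tables for Multidimensional Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knapsack-type integer programs with $m$ constraints, coefficients of absolute value at most $\Delta$ and arbitrary profits are considered. Dynamic programming solves them in $(2m\Delta)^{O(m^2)}$ time and space. Two randomized algorithms are presented which need only polynomial space. (All time bounds omit a factor polynomial in the input length.)

The first solves every instance with bounded variables in time $(2m\Delta)^{m^2/2+O(m\log 2m+m\log\log\Delta)}$. The second applies to $n$ binary variables. For every matrix and every profit vector it solves all but a fraction $\varepsilon$ of the feasible right-hand sides in time $(n(2m\Delta)^m)^{O((\log\log n)^2)}\varepsilon^{-O(\log\log n)}$. For fixed $\Delta$, distinct columns and $\varepsilon=2^{-m}$ this is $2^{O(m\log^3 m)}$, so the exponent is nearly linear instead of quadratic in $m$.

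**Keywords:** dynamic programming, multidimensional knapsack problem, polynomial space, random sampling

## 1. Introduction

The *bounded multidimensional knapsack problem* in equality form is given by

$$\begin{aligned}\text{(IP)}\quad\text{maximize}\quad&\sum_{i=1}^n p_ix_i\\ \text{subject to}\quad&Ax=b,\\ &x_i\in\{0,1,\dots,u_i\},\quad i=1,\dots,n.\end{aligned}\tag{1}$$

Here $A$ is an integer $m\times n$ matrix with entries of absolute value at most $\Delta$, where $\Delta\ge1$ is an integer. The profits $p_i$, the bounds $u_i\ge1$ and the entries of $b$ are integers of arbitrary size. We write

$$Q:=(2m\Delta)^m .$$

Logarithms are binary, and an iterated logarithm is read as 1 whenever it is undefined or smaller than 1. Polynomial factors in the input length are omitted from all running times.

The main drawback of dynamic programming for such problems is the size of its tables. For one constraint, Kellerer and Pferschy (2004) expressed the recursion as a repeated *merging of vectors*, accelerated each merge, and used this in an approximation scheme designed to save space. Axiotis and Tzamos (2019) perform such a merge in linear time, and Grage et al. (2024) extend the method to several constraints. Merging arbitrary vectors has recently become possible in truly subquadratic time (Alman and Vassilevska Williams, 2026). All these methods store the merged vectors.

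Two questions arise for several constraints. The first is whether the tables can be dropped. The halving technique of Savitch (1970) does this at the price of a factor $\log n$ in the exponent. The algebraic method of Lokshtanov and Nederlof (2010) needs time proportional to the numerical size of the profits. For variables *without* upper bounds, Rohwedder and Węgrzycki (2024) obtain polynomial space and time $Q^{O(\log 2m+\log\log\Delta)}$.

The second question is whether the quadratic exponent in the bound $(2m\Delta)^{O(m^2)}$ of Eisenbrand and Weismantel (2020) is necessary. Rohwedder and Węgrzycki (2025) show that, for 0–1 matrices, this is equivalent to the analogous question for several other problems.

We answer the first question up to a lower order term in the exponent, when $m$ is large compared with $\log\log\Delta$. Concerning the second, we show that a nearly linear exponent suffices for almost all right-hand sides, if the variables are binary and $n\le Q^{O(1)}$. The last condition holds, for example, if the columns of $A$ are distinct. Table 1 lists the bounds.

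*Table 1.* Complexity of (IP) with binary variables.

| Method | Running time | Space |
|---|---|---|
| Standard dynamic programming | $(2n\Delta)^{O(m)}$ | $(2n\Delta)^{O(m)}$ |
| Eisenbrand and Weismantel (2020) | $Q^{O(m)}$ | $Q^{O(m)}$ |
| Halving, after Savitch (1970) | $(2n\Delta)^{O(m\log n)}$ | polynomial |
| Lokshtanov and Nederlof (2010) | $(2n\Delta)^{O(m)}\max_i\lvert p_i\rvert$ | polynomial |
| This paper, every $b$ | $s^{m/2}Q^{O(\log\log s)}$, $s=\min\{n,m(2m\Delta+1)^m\}$ | polynomial |
| This paper, all but a fraction $\varepsilon$ of the feasible $b$ | $(nQ)^{O((\log\log n)^2)}\varepsilon^{-O(\log\log n)}$ | polynomial |

The last row makes no assumption on $A$ or $p$. This distinguishes it from results for random data such as Dey et al. (2023). The asymptotic theory of Gomory (1965) also treats most right-hand sides, but it relies on basic variables with room to move, which binary variables do not have. To our knowledge, no exponent $O(m^{2-\delta})$ was known in our setting, even with unrestricted space.

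As a by-product, the unbounded knapsack problem is solved in polynomial space and time $\Delta^{O(\log\log\log\Delta)}$. The bound of Rohwedder and Węgrzycki (2024) for this case is $\Delta^{O(\log\log\Delta)}$.

The results have limits. The algorithms are Monte Carlo: a returned solution is always feasible, but its optimality is not certified. For exceptional right-hand sides the exponent remains quadratic. For fixed $m$ the time is slightly superpolynomial in $\Delta$, so no fully polynomial approximation scheme results. The constants are large and have not been optimized.

Several ideas are borrowed. Recursion on a random sample of square-root size goes back to Clarkson (1995). The proof of Lemma 2 adapts the leave-one-out argument of learning theory (Haussler et al., 1994). Concentration of the weight of a random part of a knapsack solution is exploited by Bringmann and Cassis (2023) and He and Xu (2024).

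We work with the following merging problem, in which no convexity is assumed. Section 2 gives the basic algorithm and Section 3 the faster one for almost all entries. Section 4 returns to knapsack problems.

**Problem MultiMerge MM:** There are $n$ *stages*. Stage $i$ has a nonempty list $O_i$ of *options*, and $N:=\sum_i|O_i|$. Every option $o$ has a vector $a(o)\in\{-\Delta,\dots,\Delta\}^m$ and an integer profit $p(o)$. For a given $b\in\mathbb Z^m$, find options attaining

$$\max\Big\{\sum_{i=1}^n p(y_i)\ \Big|\ y_i\in O_i,\ \sum_{i=1}^n a(y_i)=b\Big\}.$$

Thus we ask for one entry of the merge of $n$ vectors indexed by $\mathbb Z^m$. The set of all $b$ for which a feasible choice exists is denoted by $F$.

## 2. Table-free dynamic programming for MM

A *selection* $y$ on a set $R$ of stages chooses one option from each stage of $R$. We write $a(y)$ for the sum of its vectors and $y_S$ for its restriction to $S\subseteq R$. Selections are compared by profit, with ties broken lexicographically. A selection is *optimal* if it is the best selection on $R$ with its value of $a(y)$.

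**Observation 1.** *Distinct optimal selections on $R$ have distinct vectors. Every restriction of an optimal selection is optimal.*

**Proof:** The first statement holds by definition. If $z$ were better than $y_S$ with $a(z)=a(y_S)$, then replacing $y_S$ by $z$ would improve $y$ without changing $a(y)$. □

Let $L:=\lceil\log(2NQ)\rceil$. Since $m\log L=m\log m+m\log(L/m)\le2L$, every quantity of the form $N^{O(1)}(2m\Delta L)^{O(m)}$ is $2^{O(L)}$. This will be used without further mention.

Instead of a table we store a *forecast* $q$. It consists of a probability distribution $q_i$ on $O_i$ for every $i\in R$, with all probabilities at least $1/(2N)$. The *loss* of a selection is

$$\ell_q(y):=\sum_{i\in R}\log\frac1{q_i(y_i)} .$$

Each stage contributes at most $L$. We say that $y$ *fits* $(q,C)$ if $\ell_q(y)\le CL$. The *budget* $C$ will always be a power of two.

Let $x^q$ be the selection which takes the first most probable option in every stage. Any other option has probability at most $1/2$. Hence a selection $y$ fitting $(q,C)$ differs from $x^q$ in at most $CL$ stages, and

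$$\|a(y)-a(x^q)\|_\infty\le2\Delta CL. \tag{2}$$

At most $2^{CL}$ selections fit $(q,C)$, because their probabilities sum to at most 1. They can be listed in $2^{CL}$ time and polynomial space by a depth-first search, which abandons a partial selection as soon as its completion by $x^q$ does not fit. A constant budget is therefore easy to handle, and our task is to reduce the budget.

The reduction is performed by a procedure **Extend**, which turns a selection on a random subset of $R$ into a forecast on all of $R$. Fix $R$ and $q$, and write $x:=x^q$. For a selection $z$ on $S\subseteq R$ let

$$d(z):=a(z)-a(x_S).$$

An *oracle* is a function $f$ such that $f(S,w)$ is either *nil* or a selection $z$ on $S$ with $d(z)=w$. It need not return optimal selections.

Two independent random objects are used:

- The *sample* $K$ contains every stage of $R$ independently with probability $1/g$, where $g$ is a power of two.
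- The *grid* partitions $\mathbb Z^m$ into cubical cells of side $\sigma:=2^{\lceil\log(80m\Delta)\rceil}$ and is shifted by a uniformly random vector from $\{0,\dots,\sigma-1\}^m$. A cell has $\sigma^m\le2^{8L}$ points.

For $v\in\mathbb Z^m$ let $y:=f(K,v)$. If this is *nil*, then **Extend**$(v)$ is undefined. Otherwise let $Z$ be the cell containing $v$, and define distributions $\pi_i$ as follows.

- For $i\in K$, the distribution $\pi_i$ is concentrated on $y_i$.
- For $i\in R\setminus K$, consider those selections $z=f(K\cup\{i\},w)$, $w\in Z$, which agree with $y$ on all stages of $K$ preceding $i$. Let $\pi_i(o)$ be the fraction of them with $z_i=o$. If there is no such $z$, let $\pi_i$ be uniform.

Then **Extend**$(v)$ is the forecast

$$q'_i(o):=\Big(1-\frac{|O_i|}{2N}\Big)\pi_i(o)+\frac1{2N}. \tag{3}$$

Its computation takes $2^{O(L)}$ oracle calls and stores only $y$ and one counter per option. Its entries are fractions with $O(L)$ bits.

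The sets $K$ and $K\cup\{i\}$, $i\in R\setminus K$, will be called the *test sets*.

**Lemma 2.** *Fix an oracle $f$ and a selection $y^*$ on $R$. With probability at least $9/10$ over the sample and the grid, the following implication holds. If $f(S,d(y^*_S))=y^*_S$ for every test set $S$, then $q'=\mathbf{Extend}(d(y^*_K))$ satisfies*

$$\ell_{q'}(y^*)\le160(g-1)L+1 .$$

**Proof:** First fix the grid. For every $S\subseteq R$ let $\mathcal L(S)$ be the set of selections $f(S,w)$ with $w$ in the cell of $d(y^*_S)$. If $y^*_S\in\mathcal L(S)$, put for $i\in S$

$$h_i(S):=\log\frac{|\{z\in\mathcal L(S)\mid z_j=y^*_j\text{ for all }j\in S,\ j<i\}|}{|\{z\in\mathcal L(S)\mid z_j=y^*_j\text{ for all }j\in S,\ j\le i\}|}.$$

Otherwise put $h_i(S):=0$. These numbers are nonnegative and their sum telescopes, so $\sum_{i\in S}h_i(S)\le8L$ for every $S$.

For $i\in S$ we have $\Pr(K=S\setminus\{i\})=(g-1)\Pr(K=S)$. Therefore

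$$\mathbb E\sum_{i\in R\setminus K}h_i(K\cup\{i\})=(g-1)\,\mathbb E\sum_{i\in K}h_i(K)\le8(g-1)L .$$

By Markov's inequality the sum on the left is at most $160(g-1)L$ with probability at least $19/20$.

Now fix $K$ instead. The integer points within maximum distance $2\Delta$ of $d(y^*_K)$ lie in a single cell with probability at least $1-4m\Delta/\sigma\ge19/20$. This cell then contains $d(y^*_S)$ for every test set $S$.

Suppose that both events occur and that the premise of the implication holds. For $i\notin K$, **Extend** inspects exactly the list $\mathcal L(K\cup\{i\})$, so $\log(1/\pi_i(y^*_i))=h_i(K\cup\{i\})$. For $i\in K$ we have $\pi_i(y^*_i)=1$. Finally $\prod_i(1-|O_i|/(2N))\ge1/2$, so (3) adds at most 1 to the loss. □

A sample of rate $1/g$ thus splits a problem with budget $C$ into problems with budgets $O(C/g)$ and $O(g)$. These are solved one after the other, so their running times add up. The price is that $d(y^*_K)$ has to be guessed. Algorithm **Solve** in figure 1 does this with $g\approx\sqrt C$. We put

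$$\eta:=\frac1{20n},\qquad t:=\lceil3\log(20n)\rceil ,$$

so that $(3/4)^t\le\eta$.

```
Solve(R, q, C, b)
  if C ≤ 2^32 then
     return the best y with a(y) = b that fits (q, C), or nil
  x := x^q,  g := 2^⌊(log C)/2⌋,  k := 32C/g
  for each of t trials do
     draw a sample K of rate 1/g and a grid
     let Extend use the oracle f(S, w) := Solve(S, q_S, k, a(x_S) + w)
     for all integer v with ‖v − (b − a(x))/g‖∞ ≤ 2Δ√(mkL) do
        if q' := Extend(v) is defined then call Solve(R, q', 256g, b)
  return the best selection found by the calls in the last line, or nil
```

*Figure 1.* Algorithm **Solve**.

The random bits are organized in a *seed*. For each trial, the seed contains the bits defining $K$ and the grid, and one independent seed for each place in the figure where a recursive call is made. All calls made at that place during that trial receive the same seed. Sampling bits are provided for all $n$ stages, so the format does not depend on $R$. Once its seed is fixed, the oracle is a deterministic function which does not depend on the current sample or grid, as Lemma 2 requires.

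Let $y^*$ be an optimal selection fitting $(q,C)$, and let $b=a(y^*)$. We show by induction that **Solve** returns $y^*$ with probability at least $1-\eta$. This is clear for $C\le2^{32}$. For larger $C$ consider one trial.

The expected loss of $y^*_K$ is at most $CL/g$. Hence with probability at least $19/20$

$$\ell_q(y^*_K)\le20CL/g. \tag{4}$$

In this case $y^*_S$ fits $(q_S,k)$ for every test set $S$. It is optimal by Observation 1.

The vector $d(y^*_K)$ has mean $(b-a(x))/g$. It is a sum of independent terms, of which at most $CL$ can be nonzero. Its expected squared Euclidean distance from the mean is therefore at most $4m\Delta^2CL/g=m\Delta^2kL/8$. Thus it is among the enumerated vectors $v$ with probability at least $31/32$.

The trial finds $y^*$ if these two events occur, the implication of Lemma 2 holds, and at most $n+2$ particular recursive calls succeed. These are one call for each test set and the final call with $q'=\mathbf{Extend}(d(y^*_K))$. The seed of each is independent of its arguments. The trial therefore fails with probability at most

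$$\tfrac1{20}+\tfrac1{32}+\tfrac1{10}+(n+2)\eta<\tfrac12 ,$$

and all $t$ trials fail with probability at most $\eta$.

Both recursive budgets are at most $256\sqrt C\le C^{3/4}$, so the depth is $O(\log\log C)$. A call enumerates $2^{O(L)}C^{m/4}$ vectors and makes $2^{O(L)}$ recursive calls for each. Since

$$C^{m/4}\,(256\sqrt C)^{m/2}=16^mC^{m/2},$$

induction gives a running time of $C^{m/2}2^{O(L\log\log C)}$.

Every active call stores a constant number of forecasts and selections together with its counters. For $C\le2n$ the seed describes $(3t)^{O(\log\log n)}=O(n)$ samples and grids. The space is therefore polynomial. This proves

**Theorem 3.** *Let $C\le2n$, and suppose that the optimal selection with vector $b$ fits $(q,C)$. Algorithm **Solve** finds it with probability at least $1-\eta$ in time $C^{m/2}(NQ)^{O(\log\log C)}$ and polynomial space.*

Every selection fits the uniform forecast with any budget $C\ge n$. So every instance of MM is solved in time $n^{m/2}(NQ)^{O(\log\log n)}$.

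## 3. Improved dynamic programming for almost all entries of MM

The factor $C^{m/2}$ comes from trying many vectors $v$. Most of them can be rejected: by (2), a forecast $q'$ with budget $D$ is useless unless $b$ lies within distance $2\Delta DL$ of $a(x^{q'})$.

Ignoring factors $2^{O(L)}$, there are $(C/D)^m$ forecasts, and each is useful for $D^m$ targets. Together they cover the $C^m$ possible targets about once. A typical target should therefore accept only few forecasts.

Two difficulties remain. The set $F$ may be far from filling a cube, and the accepted forecasts must be found without scanning all the others. We begin with the first, by defining a suitable notion of volume.

A *difference* of stage $i$ is a vector $a(o)-a(o')$ with $o,o'\in O_i$. For $\tau=1,2,\dots$ choose an inclusion-maximal linearly independent set $B_\tau$ of differences, taken from distinct stages not used before. Stop after the first empty set.

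By maximality, all differences of the stages still unused after step $\tau$ lie in the span of $B_\tau$. Hence these spans form a decreasing chain. Complete it to a chain $U_0\subset U_1\subset\dots\subset U_m=\mathbb R^m$ with $\dim U_j=j$. Let $X_j(S)$ be the number of stages in $S$ which have a difference outside $U_{j-1}$, and put

$$\Phi_S(\rho):=\prod_{j=1}^m\min\{\rho,\,1+X_j(S)\}\qquad\text{for }\rho\ge1 .$$

This function is needed only in the analysis. It is nondecreasing in $\rho$, and $\Phi_S(\lambda\rho)\le\lambda^m\Phi_S(\rho)$ for $\lambda\ge1$. Adding one stage to $S$ multiplies it by at most $2^m$.

**Lemma 4.**

*(a) $\Phi_{\{1,\dots,n\}}(\rho)\le2^{O(L)}|F|$ for every $\rho\ge1$.*

*(b) A cube of radius $2\Delta L\rho$ contains at most $2^{O(L)}\Phi_S(\rho)$ vectors $a(y)$ of selections $y$ on $S$.*

*(c) If $K$ is a sample of $R$ of rate $1/g$ and $1\le g\le C$, then $\mathbb E\,\Phi_K(C/g)\cdot\Phi_R(g)\le2^{O(L)}\Phi_R(C)$.*

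**Proof:** (a) Let $\nu_j$ be the number of sets $B_\tau$ with at least $j$ elements. For $\tau=\nu_j+1$ the span of $B_\tau$ lies in $U_{j-1}$. Hence $X_j(\{1,\dots,n\})\le m(\nu_j+1)$. With $r:=|B_1|$ this gives

$$\Phi_{\{1,\dots,n\}}(\rho)\le(3m)^m\nu_1\cdots\nu_r .$$

For $r=0$ we are done. Otherwise project the span of $B_1$ injectively onto $r$ of the coordinates, and consider the family of all chosen differences.

Given $j-1$ vectors, each of $B_1,\dots,B_{\nu_j}$ contains a vector outside their span. So the family contains at least $\nu_1\cdots\nu_r/r!$ bases. The volume of the zonotope generated by the family is the sum of the absolute determinants of its bases (Shephard, 1974). By integrality it is at least $\nu_1\cdots\nu_r/r!$.

Every point of the zonotope has a representation with at most $r$ fractional coefficients, so it lies within maximum distance $2r\Delta$ of a subset sum. There are thus at least $\nu_1\cdots\nu_r/(r!\,(4r\Delta)^r)$ distinct subset sums. As the differences come from distinct stages, $F$ has at least that many elements.

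(b) Choose an orthonormal basis with $e_j\in U_j$ orthogonal to $U_{j-1}$. Only $X_j(S)$ stages can change the value of $e_j\cdot a(y)$. On the vectors in question this value therefore ranges over an interval of length at most

$$\min\{2\Delta\sqrt m\,X_j(S),\ 4\Delta\sqrt m\,L\rho\}.$$

The unit cubes centred at these integer vectors have disjoint interiors. They lie in a box with sides $5\Delta\sqrt m\,L\min\{\rho,1+X_j(S)\}$. Comparing volumes gives the claim.

(c) The variable $X_j(K)$ is binomial with mean $\mu_j=X_j(R)/g$. Expanding its $m$-th power into indicator variables gives $\mathbb E\,X_j(K)^m\le(\mu_j+m)^m$. So the $m$-norm of $1+X_j(K)$ is at most $2m(1+\mu_j)$. Hölder's inequality yields

$$\mathbb E\,\Phi_K(C/g)\le(2m)^m\prod_{j=1}^m\min\{C/g,\,1+\mu_j\}.$$

With $H=1+X_j(R)$ we have $\min\{C/g,1+H/g\}\cdot\min\{g,H\}\le2\min\{C,H\}$. Multiplying over $j$ completes the proof. □

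The second difficulty is handled by procedure **Shrink** in figure 2, which reduces the budget from $C$ to $D$. It first makes two recursive reductions, each by a factor of about $\sqrt{C/D}$. If their results were passed on directly, the number of forecasts would be squared at every level.

We therefore use these results only to propose vectors $v$. For each proposed $v$ the forecast is *computed anew* by **Extend**, which has no access to $b$. Different proposals of the same $v$ then give the same forecast, and the counting argument above applies. The integer $\Gamma$, which limits the output, will be fixed later.

```
Search(R, q, C, b)
  if C ≤ 2^32 then
     return the best y with a(y) = b that fits (q, C), or nil
  D := 2^⌈(log C)/2⌉
  for each of t trials do
     for each q' output by Shrink(R, q, C, D, b) do call Search(R, q', D, b)
  return the best selection found by the calls in the last line, or nil

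Shrink(R, q, C, D, b)
  x := x^q,  g := ⌈D/256⌉,  k := 32C/g,  M := 2^⌈(log C + log g)/2⌉
  T := {integer v : ‖v‖∞ ≤ 2ΔkL}
  for each of t trials do
     draw a sample K of rate 1/g and a grid
     let Extend use the oracle f(S, w) := Search(S, q_S, k, a(x_S) + w)
     if C/D ≤ 2^19 then propose every v in T
     else
        for each q1 output by Shrink(R, q, C, M, b) do
           for each q2 output by Shrink(R, q1, M, g, b) do
              z := restriction of x^q2 to K
              propose every v in T with ‖v − (a(z) − a(x_K))‖∞ ≤ 40ΔL
     call v in T accepted if q' := Extend(v) is defined
        and ‖a(x^q') − b‖∞ ≤ 2ΔDL
     output Extend(v) for the Γ lexicographically smallest vectors v
        that are proposed and accepted (for all, if there are fewer)
```

*Figure 2.* Algorithms **Search** and **Shrink**.

Seeds are organized as in Section 2. The output step is carried out in at most $\Gamma$ passes. Each pass regenerates the proposals from the same seeds and keeps the smallest accepted one that exceeds the previous output. No list is ever stored.

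To bound the depth, assign the size $C$ to a call of **Search** and the size $2^{13}C/D$ to a call of **Shrink**. Note that in **Shrink** we have $k\le2^{13}C/D$, and that $C/M$ and $M/g$ are at most $32\sqrt{C/D}$.

Consider a call of size $\zeta>2^{32}$. The oracle calls of **Shrink** have size at most $\zeta$. All other recursive calls have size at most $2^{13}\sqrt\zeta\le\zeta^{29/32}$. A call of size at most $2^{32}$ is a base case or calls only base cases. Starting with $C\le2n$, the depth is thus $O(\log\log n)$.

Every call of **Shrink** has at most $t\Gamma$ outputs, so every call makes $(2^L\Gamma)^{O(1)}$ recursive calls. For every $b$ the running time is

$$(2^L\Gamma)^{O(\log\log n)}, \tag{5}$$

and the space is polynomial in the input length and $\log\Gamma$.

It remains to count the targets on which the algorithm may fail. A *task* is a call with all arguments fixed except $b$ and the seed. Let $y^*$ be an optimal selection on $R$ which fits $(q,C)$, and run the task with $b=a(y^*)$. A call of **Search** *succeeds* if it returns $y^*$. A call of **Shrink** succeeds if it outputs some $q'$ such that $y^*$ fits $(q',D)$. We call $y^*$ *hard* for the task if the failure probability exceeds $\eta$.

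Let $\beta_j$ be the least number such that every task with recursion depth at most $j$ has at most $\beta_j\Phi_R(C)$ hard selections. The base case never fails, so $\beta_0=0$.

**Lemma 5.** $\beta_{j+1}\le2^{O(L)}(\beta_j+1/\Gamma)$.

**Proof:** Define the *pool* $\mathcal P$ of a **Shrink** task as the list of all defined forecasts $\mathbf{Extend}(v)$, $v\in T$, over its $t$ trials. The pool contains every output. It depends on the seed, but not on $b$.

If $\mathbf{Extend}(v)$ is defined, then $a(x_K)+v$ is the vector of a selection on $K$. By Lemma 4(b), a trial contributes at most $2^{O(L)}\Phi_K(k)$ forecasts to the pool. Since $k=32C/g$ and $D\le256g$, Lemma 4(c) gives

$$\mathbb E\,\Phi_K(k)\cdot\Phi_R(D)\le2^{O(L)}\Phi_R(C),\qquad\mathbb E|\mathcal P|\cdot\Phi_R(D)\le2^{O(L)}\Phi_R(C). \tag{6}$$

Fix a task of depth $j+1$, and consider one trial. For every optimal $y^*$ fitting $(q,C)$ we define *exceptional events*, whose union has probability $e(y^*)$. We will show that the trial fails with probability at most $1/2+e(y^*)$, and that

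$$\sum_{y^*}e(y^*)\le2^{O(L)}(\beta_j+1/\Gamma)\,\Phi_R(C). \tag{7}$$

This implies the lemma. Indeed, if $e(y^*)\le1/4$, then all trials fail with probability at most $(3/4)^t\le\eta$. So the number of hard selections is at most four times the sum in (7).

*A trial of Search.* The exceptional event is that $y^*$ is hard for the **Shrink** task, or is hard for **Search**$(R,q',D,\cdot)$ for some $q'$ in its pool. The sum of these probabilities is at most

$$\beta_j\Phi_R(C)+\mathbb E|\mathcal P|\cdot\beta_j\Phi_R(D),$$

and (7) follows from (6). Outside this event, the trial can fail only if **Shrink** fails, or if the call of **Search** with the first output that $y^*$ fits fails. Together this has probability at most $2\eta$.

*A trial of Shrink.* Let $v^*:=d(y^*_K)$. Let $q^\circ$ be the forecast which $\mathbf{Extend}(v^*)$ would produce with the *exact* oracle, which returns the optimal selection whenever one exists. There are three exceptional events.

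(E1) The selection $y^*$ is hard for **Shrink**$(R,q,C,M,\cdot)$, or is hard for **Shrink**$(R,q_1,M,g,\cdot)$ for some $q_1$ in the pool of the former task. This event is empty if $C/D\le2^{19}$. As above, (6) with $M$ in place of $D$ bounds its contribution by $2^{O(L)}\beta_j\Phi_R(C)$.

(E2) More than $\Gamma$ vectors $v\in T$ are accepted for $b=a(y^*)$. By Observation 1 and Lemma 4(b), a fixed forecast in the pool is accepted for at most $2^{O(L)}\Phi_R(D)$ selections $y^*$. By Markov's inequality and (6), the contribution is at most $2^{O(L)}\Phi_R(C)/\Gamma$.

(E3) The selection $y^*$ fits $(q^\circ,D)$, and for some test set $S$ the restriction $y^*_S$ is hard for **Search**$(S,q_S,k,\cdot)$. Fix the sample and the grid. There are at most $(n+1)2^m\beta_j\Phi_K(k)$ hard selections on all test sets together. Prescribing one of them as $y^*_S$ determines $v^*$ and hence $q^\circ$. By (2), Observation 1 and Lemma 4(b), at most $2^{O(L)}\Phi_R(D)$ optimal selections fit $(q^\circ,D)$. Taking expectations and using (6), the contribution is at most $2^{O(L)}\beta_j\Phi_R(C)$.

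This proves (7). To bound the remaining failure probability, let $q_1$ be the first output of the first recursive **Shrink** such that $y^*$ fits $(q_1,M)$. Let $q_2$ be the first output of the ensuing second call such that $y^*$ fits $(q_2,g)$. If these forecasts exist, they are independent of $K$. Consider the following events.

- Inequality (4) is violated. This has probability at most $1/20$.
- The implication of Lemma 2 is violated for the actual oracle or for the exact oracle. This has probability at most $1/5$.
- One of the two calls of **Shrink** just named, or one of the oracle calls $f(S,d(y^*_S))$ on a test set, fails although the selection concerned fits its budget and is not hard. This has probability at most $(n+3)\eta\le1/5$.
- The forecast $q_2$ exists, and $y^*$ differs from $x^{q_2}$ in more than $20L$ stages of $K$. They differ in at most $gL$ stages of $R$, so this has probability at most $1/20$.

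These probabilities add up to at most $1/2$. Suppose that none of these events and none of (E1)–(E3) occurs.

By Observation 1 the exact oracle satisfies the premise of Lemma 2. Since $160(g-1)L+1\le DL$, the selection $y^*$ fits $(q^\circ,D)$. As (E3) does not occur, no $y^*_S$ is hard. By (4) each $y^*_S$ fits $(q_S,k)$, so the actual oracle returns all of them.

Lemma 2 now shows that $y^*$ fits $(\mathbf{Extend}(v^*),D)$. By (4) we have $v^*\in T$, and by (2) it is accepted. It is also proposed: either all of $T$ is proposed, or $q_2$ exists and $y^*_K$ differs from its most probable selection in at most $20L$ stages. Finally, at most $\Gamma$ vectors are accepted. Hence $\mathbf{Extend}(v^*)$ is output and the trial succeeds. □

We start **Search** on all stages with the uniform forecast and $C=2^{\lceil\log n\rceil}$. Every optimal selection fits, and these selections correspond bijectively to the elements of $F$. By Lemmas 5 and 4(a), at most

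$$2^{\gamma L\log\log n}\,|F|/\Gamma$$

of them are hard, where $\gamma$ is an absolute constant. Choosing $\Gamma:=\lceil2^{\gamma L\log\log n}/\varepsilon\rceil$ in (5), we obtain

**Theorem 6.** *For all stages $O_1,\dots,O_n$ and every $0<\varepsilon<1$ there is a set $E\subseteq F$ with $|E|\le\varepsilon|F|$ such that, for each $b\in F\setminus E$, algorithm **Search** solves MM with probability at least $1-\eta$. Its running time is*

$$(NQ)^{O((\log\log n)^2)}\,\varepsilon^{-O(\log\log n)},$$

*and its space is polynomial in the input length and $\log(1/\varepsilon)$.*

## 4. Table-free dynamic programming for knapsack problems

A binary variable is a stage with two options, so Theorem 6 applies directly to (IP) with $u_i=1$.

Consider also the usual multidimensional knapsack problem with constraints $Ax\le c$ and $A\in\{0,\dots,\Delta\}^{m\times n}$. Let $W_j$ be the sum of row $j$. The relevant capacity vectors form the box $\prod_j\{0,\dots,W_j\}$.

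For row $j$ add $\lfloor W_j/\Delta\rfloor$ binary slack variables with coefficient $\Delta$, and one with coefficient $2^i$ for each $2^i\le\Delta$, all of profit zero. They represent every slack between 0 and $W_j$. The resulting set $F$ contains the box and is at most $(3\Delta)^m$ times as large. There are at most $(m+1)n+m\log(2\Delta)$ variables. Applying Theorem 6 with $\varepsilon/(3\Delta)^m$ gives the second part of the following statement.

**Theorem 7.** *Fix any matrix $A$, any profits and $0<\varepsilon<1$, and let the variables be binary. With probability at least $3/4$, and in space polynomial in the input length and $\log(1/\varepsilon)$, one can solve*

*(a) (IP) for each of at least a fraction $1-\varepsilon$ of the feasible right-hand sides, in time $(nQ)^{O(\lambda^2)}\varepsilon^{-O(\lambda)}$ with $\lambda=\log\log n$;*

*(b) for nonnegative $A$, the multidimensional knapsack problem for each of at least a fraction $1-\varepsilon$ of the capacity vectors in $\prod_j\{0,\dots,W_j\}$, in the same time with $\lambda=\log\log(nm\Delta)$.*

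If $n\le Q^{O(1)}$ and $\varepsilon\ge Q^{-O(1)}$, both bounds are $(2m\Delta)^{O(m(\log2m+\log\log\Delta)^2)}$.

We now turn to arbitrary right-hand sides and bounds. First suppose that the variables are binary and that the optimal selection has at most $s\ge1$ ones. It fits the forecast $q_i(1)=1/(2N)$ with any budget $C\ge\min\{s,n\}$. By Theorem 3 it is found in polynomial space and time

$$s^{m/2}(nQ)^{O(\log\log s)}. \tag{8}$$

For general bounds we use the proximity theorem of Eisenbrand and Weismantel (2020): if (IP) is feasible and $\bar x$ is an optimal vertex of its linear relaxation, then some optimal integer solution $x^*$ satisfies $\|x^*-\bar x\|_1\le m(2m\Delta+1)^m$. Put

$$s:=\min\Big\{\sum_iu_i,\ m(2m\Delta+1)^m\Big\}.$$

Three polynomial-time preparations are made.

1. If $s<\sum_iu_i$, substitute $x=\lfloor\bar x\rfloor+x^+-x^-$ with $0\le x^+\le u-\lfloor\bar x\rfloor$ and $0\le x^-\le\lfloor\bar x\rfloor$, and delete variables with bound zero. A vertex has at most $m$ fractional entries. So in either case some optimal solution now has $\ell_1$-norm at most $2s$.

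2. Among variables with identical columns keep only the $2s$ most profitable ones. If a solution of norm at most $2s$ uses a deleted variable, then one of the kept ones is zero, and a unit can be moved to it. Afterwards $n\le2s(2\Delta+1)^m\le Q^{O(1)}$.

3. With $G:=1+\sum_iu_i$, replace $p_i$ by $p_iG^{n+1}-G^n-G^{i-1}$. Distinct integer points between the bounds now have distinct profits, and former ties are resolved in favour of smaller norm. So the unique optimum has norm at most $2s$.

It remains to find an optimum $x^*$ given a bound $h\ge\|x^*\|_1$. We show by induction that this is possible with failure probability at most $1/4$.

If $h\le n^5$, replace variable $i$ by $\min\{u_i,h\}$ binary copies and apply (8). There are at most $n^6$ copies, so the space is polynomial and the time is $h^{m/2}Q^{O(\log\log h)}$.

If $h>n^5$, let $g:=\lceil\sqrt{h/n}\,\rceil$ and write $x^*=gy+r$ with $y:=\lfloor x^*/g\rfloor$. Both $y$ and $r$ have norm at most $h':=\lfloor\sqrt{nh}\rfloor$, and $\|Ay-b/g\|_\infty\le n\Delta$.

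The vector $y$ is optimal for the right-hand side $Ay$ and the bounds $\lfloor u/g\rfloor$. Indeed, a better $y'$ would satisfy

$$-x^*\le y'-y\le\lfloor u/g\rfloor-\lfloor x^*/g\rfloor\le u-x^*,$$

so $x^*+y'-y$ would be feasible and better than $x^*$. Likewise, $r$ is optimal for the right-hand side $b-gAy$ and the bounds $u-gy$.

We try all of the at most $(2n\Delta+1)^m$ values of $Ay$, solve these two problems recursively one after the other, and keep the best result. One such run fails with probability at most $1/2$, so two independent runs suffice.

Since $h'\le h^{3/5}$, the depth is $O(\log\log h)$. Moreover,

$$(2n\Delta+1)^m\,(h')^{m/2}\le(3\Delta)^mn^{5m/4}h^{m/4}\le Q^2h^{m/2},$$

so each level loses only a factor $Q^{O(1)}$ against $h^{m/2}$. Starting with $h=2s$ we arrive at

**Theorem 8.** *Every instance of (IP) can be solved with probability at least $3/4$ in polynomial space and time*

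$$s^{m/2}Q^{O(\log\log s)}\le(2m\Delta)^{m^2/2+O(m\log2m+m\log\log\Delta)}.$$

Finally, consider the unbounded knapsack problem with one constraint, positive integer weights $w_i\le\Delta$ and capacity $c$, where $\Delta\ge2$. Add an item of weight 1 and profit 0, so that the capacity can be filled exactly. Keep only the best item of each weight.

Let item 1 have the largest ratio of profit to weight. Among any $w_1$ copies of other items, some nonempty subset has a weight divisible by $w_1$ and can be replaced by copies of item 1 without loss. So some optimum contains item 1 whenever $c\ge\Delta^2$. By packing copies of it in advance we may assume $c<\Delta^2$.

Perturb the profits as in step 3, with bounds $2c$, and let $x^*$ be the optimum. The integer vectors $0\le y\le x^*$ have distinct weights. Otherwise two of them, $y$ and $y'$, would give feasible solutions $x^*\pm(y-y')$, one of which is better than $x^*$. Hence

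$$\prod_i(x^*_i+1)\le c+1\le\Delta^2 .$$

The binary representations of the entries of $x^*$ therefore contain at most $\sum_i\log(x^*_i+1)\le2\log\Delta$ ones in total.

Introduce a binary variable for every digit $2^j$ of $x_i$ with $2^jw_i\le c$. There are $O(\Delta\log\Delta)$ such variables, their number is polynomial in the input length, and their coefficients are at most $\Delta^2$. Applying (8) with $s=\lceil2\log\Delta\rceil$ gives

**Theorem 9.** *The unbounded knapsack problem with weights at most $\Delta$ and arbitrary profits can be solved with probability at least $3/4$ in polynomial space and time $\Delta^{O(\log\log\log\Delta)}$.*
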